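# Solving kidney exchange exactly on arbitrary compatibility graphs with randomly paired donors and many altruists

Claude

*Autonomous unpublished manuscript*

**Kidney exchange with short cycles and unlimited chains is NP-hard, yet integer programs usually solve it quickly. We give an explanation that assumes nothing about compatibility. The compatibility graph and its nonnegative weights are arbitrary. Only the choice of which donor accompanies which patient is random, and the donors left over are the altruists. Suppose there are $n$ patients and $d$ altruists, the pairing is uniform, and $\lambda=\max\{2,n/(d+1)\}$. When $\lambda$ is bounded, a branching algorithm finds and certifies an optimal solution in polynomial time with high probability. In the same regime, the recursive algorithm of Anderson, Ashlagi, Gamarnik, and Roth, with a fixed tie-breaking rule, needs a number of rounds that is bounded in probability, whatever the size of the pool. For every $\lambda$, fixing the outcomes of $O(\lambda\log\lambda)$ suitably chosen patients, in expectation, makes the assignment relaxation exact. An optimum can therefore be found, without a certificate, with probability 0.99 in time $(n+d)^{O(\lambda\log\lambda)}$. These results extend to nonuniform pairings, for which $\lambda$ measures how predictable a patient's donor is. In that wider model the problem is NP-hard under randomized reductions when $\lambda=n^\varepsilon$.**

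kidney exchange | long chains | semirandom models | constraint generation | assignment relaxation

A kidney exchange program serves patients whose willing donors cannot give to them directly. Such pairs trade kidneys in short cycles, or in chains started by nondirected donors (NDDs). The kidney exchange problem (KEP) asks for disjoint cycles and chains of maximum total weight. It is NP-hard when cycles have length at most three (1). With unlimited chains it also contains the longest directed path problem, which is hard even to approximate (2).

Anderson, Ashlagi, Gamarnik, and Roth (3) nevertheless solved clinical instances to optimality. Their recursive algorithm ignores the bound on cycle length, forbids the long cycles that appear, and repeats. Their second algorithm uses the cut set inequalities of the prize-collecting traveling salesman problem (PC-TSP). They observed that few constraints are usually needed, but had no theorem saying why. They also stressed that real compatibility graphs are hard to imitate with random ones. A convincing explanation should therefore not depend on a model of compatibility.

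Existing theory does depend on such a model, or on other restrictions. Random graph analyses estimate the number of transplants when edges are drawn independently (4, 5). Polynomial algorithms are known for a constant number of attribute types (6). Parameterized algorithms take time exponential in the number of transplants (7).

The closest work concerns the asymmetric traveling salesman problem. Bellmore and Malone (8) argued that subtour elimination is fast on random costs, but their argument treated dependent subproblems as independent (9). Exact algorithms for independent costs were later given in refs. 10 and 11, and a recent preprint obtains polynomial expected time for independent uniform costs (12). Those results concern one tour and a fully random matrix. Ours concern many chains, an arbitrary matrix, and patients who may go unserved. Neither implies the other.

**Significance**

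> Compatibility between kidney donors and patients has a complicated structure. We show that this structure alone cannot make the choice of exchanges hard. If donors are paired with patients at random and a constant fraction of donors are altruists, then for every compatibility graph the optimum can be found in polynomial time with high probability. With fewer altruists, the exponent in the running time depends nearly linearly on the number of patients per altruist.

Our model is in the spirit of smoothed analysis (13). An adversary chooses all patients, donors, edges, and weights, and chance decides which donor accompanies each patient. The analysis starts from one observation. A solution that serves a patient remains available if her donor trades places with an NDD, and only one choice of donor closes a cycle through her.

The difficulty is to apply this observation to an adaptive search. Later subproblems depend on the pairing through the cycles already found, and through the donors of unserved patients. We handle this by counting certificates for the final answer. The method of hiding a few random coordinates and reconstructing them comes from the smoothed analysis of Pareto optima (14, 15). We also use a random ordering of constraints, as in ref. 16, and the exterior algebra method of refs. 17 and 18. Related rank bounds for connectivity problems appear in ref. 19.

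We first define the model and bound the error of the assignment relaxation. We then analyze the recursive algorithm, give two exact algorithms, and show that the dependence on $\lambda$ cannot be removed. All proofs are in *Supporting Information*.

## KEP with a Random Pairing

The following data are arbitrary and are fixed in advance:

- a set $P$ of $n$ patients and a set $D$ of $N=n+d\ge2$ donors,
- a set $E\subseteq D\times P$ of possible transplants, with rational weights $w_e\ge0$,
- a set $A\subseteq P\times D$ of admitted pairs, and
- a bound $k$ on the cycle length.

A *pairing* is an injection $\pi:P\to D$. The $d$ donors outside $\pi(P)$ are the NDDs. Patient $i$ and donor $\pi(i)$ join the pool if $(i,\pi(i))\in A$, and otherwise neither takes part. Taking $A$ to be the incompatible pairs corresponds to the usual way of simulating a pool (20).

A matching $M\subseteq E$ is *valid* if it serves only patients in the pool, and uses a donor $\pi(i)$ only when it serves $i$. A valid matching consists of cycles and of chains that start at NDDs. A cycle is *forbidden* if its length is one or exceeds $k$. A valid matching with no forbidden cycle is *feasible*, and the KEP asks for a feasible matching of maximum weight.

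Ties are broken by a fixed rule. Before $\pi$ is drawn, add distinct tiny powers of $1/2$ to the weights. All weights are then positive, different matchings have different weights, and any optimum is also optimal for the original weights. The words "best" and "heavier" refer to these perturbed weights, which all of the algorithms use. Let $T$ be the best feasible matching.

***Definition 1:*** Let $\lambda\ge2$. A random pairing is *$\lambda$-spread* if, for every patient $i$ and donor $j$,

$$\Pr\big[\pi(i)=j \,\big|\, \pi(i'),\ i'\ne i\big]\le \lambda/n .$$

Here are three examples.

- A uniformly random pairing is $\lambda$-spread for every $\lambda\ge\max\{2,n/(d+1)\}$.
- Suppose patients and donors are divided into classes and paired uniformly within each class. If each class has at least $g$ NDDs, then $n/(g+1)$ replaces $n/(d+1)$.
- Suppose $\Pr[\pi]$ is proportional to $\prod_i f(i,\pi(i))$, where $1\le f\le\varphi$. Then $\varphi n/(d+1)$ replaces $n/(d+1)$.

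The *assignment relaxation* asks for the best valid matching. It is a bipartite matching problem in which every patient is assigned a different donor, either along an edge of $E$ or along a dummy edge of weight zero to her own donor. It remains so if we delete edges or prescribe the outcomes of some patients.

**Theorem 1.** *Let $\pi$ be $\lambda$-spread. In the best valid matching, the expected number of patients on cycles is at most $\lambda$. The expected number of patients preceded by at least $\ell$ others on their chain is at most $2ne^{-\ell/(3\lambda)}$.*

Discarding the cycles gives a feasible solution. Both linear programming relaxations in ref. 3 are at least as strong as the assignment relaxation. Their expected additive gaps are therefore at most $\lambda\max_e w_e$.

## Recursive Algorithm on a Random Pairing

In each round, the recursive algorithm of ref. 3 finds the best valid matching that satisfies its current constraints. For every forbidden cycle $C$ of that matching, it adds the constraint that not all edges of $C$ are used.

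Theorem 1 controls only the first round. Forbidding a few cycles might produce new ones elsewhere, indefinitely. The next theorem rules this out.

**Theorem 2.** *Let $\pi$ be $\lambda$-spread. There is a set $S\subseteq P$, depending on $\pi$, with*

$$\mathbb E|S|\le\lambda e^{\lambda},$$

*such that every valid matching heavier than $T$ has a forbidden cycle whose patients all lie in $S$. Consequently, for $0<\delta<1$, the recursive algorithm stops within $(\lfloor\lambda e^\lambda/\delta\rfloor+1)!$ rounds with probability at least $1-\delta$.*

These bounds do not involve the size of the pool, the graph, the weights, or $k$. The theorem also shows that the integer PC-TSP formulation needs only the cut set inequalities for subsets of $S$.

## A Branching Algorithm for the KEP

Each round of the recursive algorithm is an integer program. To obtain a polynomial running time, we branch on subtours as in ref. 8, and let the algorithm choose afterward which subtour to use at each node.

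For $X\subseteq E$, let $M_X$ be the best valid matching that avoids $X$. Form a tree with root $\emptyset$. The children of $X$ are the sets $X\cup\{e\}$, where $e$ lies on a forbidden cycle of $M_X$. Grow this tree one level at a time, and keep the best feasible matching seen so far as the incumbent. The first incumbent is the empty matching.

After each level, work from the leaves upward. Mark a node $X$ as *closed* if either

- $M_X$ is no heavier than the incumbent, or
- $M_X$ has a forbidden cycle $C$ such that all the children $X\cup\{e\}$ with $e\in C$ are closed.

Stop when the root is closed, and return the incumbent.

**Theorem 3.** *The branching algorithm always returns $T$, and the closed nodes certify its optimality. Let $\pi$ be $\lambda$-spread, let $0<\delta<1$, and put $h=\lceil(2\lambda e^\lambda/\delta)^2\rceil$. With probability at least $1-\delta$, the algorithm solves at most*

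$$2\,(15\lambda h\ln N)^h$$

*assignment problems. In particular, if $\lambda\le\frac13\ln\ln N$, it solves $N^{o(1)}$ assignment problems with probability $1-o(1)$, uniformly over all the fixed data.*

Under a uniform pairing, this gives polynomial time with high probability whenever NDDs make up a constant fraction of the donors.

## An Algorithm for Pools with Fewer NDDs

The bound in Theorem 3 is doubly exponential in $\lambda$. We can remove one exponential by prescribing parts of the optimum in place of forbidding cycles.

To *fix* a patient is to require the outcome that she has in $T$. She must receive from the same donor, or remain unserved if $T$ does not serve her.

**Theorem 4.** *Let $\pi$ be $\lambda$-spread. Let $F$ be a smallest set of patients such that $T$ is the best valid matching once $F$ is fixed. Then*

$$\mathbb E|F|\le54\,\lambda\log_2(8\lambda).$$

*Consequently, for $0<\delta<1$, one can find $T$ with probability at least $1-\delta$ by solving $N^{O(\lambda\log\lambda/\delta)}$ assignment problems.*

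The algorithm tries every way of prescribing outcomes for at most $54\lambda\log_2(8\lambda)/\delta$ patients. It solves the relaxation for each choice and returns the best feasible result. Markov's inequality gives the success probability. This algorithm does not certify its answer. Its running time is quasipolynomial when $\lambda$ is polylogarithmic in $N$.

## Understanding the Role of λ

Under a uniform pairing, a small group of useful donors may contain no NDD. This shows that the first bound of Theorem 1 is tight up to a constant, and that the bound on $|F|$ is tight up to a logarithm. Pairing within classes allows such a group to encode any instance.

**Theorem 5.**

*(a) Fix $k$. Let the pairing be uniform, and let $m=\lfloor n/(4(d+1))\rfloor$ be sufficiently large in terms of $k$. There is a compatibility graph with unit weights on which, with probability at least $1/2$, all of the following hold:*

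- *the assignment relaxation exceeds the optimum by at least $m/2$,*
- *the recursive algorithm takes at least $2^{m-1}$ rounds, and*
- *the set $F$ of Theorem 4 has at least $m/2$ patients.*

*(b) Let $k=3$ and $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm finds an optimal solution with probability at least $2/3$, for every compatibility graph with unit weights and every $n^\varepsilon$-spread pairing. Then $\mathrm{NP}=\mathrm{RP}$.*

In the example for part (a), the cut set inequalities of a single set force all chain variables to zero. The example is thus a random counterpart of the pathological instance that separates the two formulations in ref. 3.

## Conclusion

Under a spread pairing and with bounded $\lambda$, no choice of compatibility graph or weights makes kidney exchange hard on typical inputs. For larger $\lambda$, the optimum is determined by a matching problem and the outcomes of about $\lambda$ patients.

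The results have limits. The constants in Theorems 2 and 3 are much too large to predict running times in practice, and we do not know whether time $2^{\mathrm{poly}(\lambda)}\mathrm{poly}(N)$ is achievable. The exact algorithms give nothing useful when there are only a few NDDs. Finally, a pool left over from earlier match runs need not have a spread pairing, and we make no claim about such pools.

## References

1. Abraham DJ, Blum A, Sandholm T (2007) Clearing algorithms for barter exchange markets: Enabling nationwide kidney exchanges. *Proc 8th ACM Conf on Electronic Commerce*, pp 295–304.
2. Björklund A, Husfeldt T, Khanna S (2004) Approximating longest directed paths and cycles. *Automata, Languages and Programming*, LNCS 3142, pp 222–233.
3. Anderson R, Ashlagi I, Gamarnik D, Roth AE (2015) Finding long chains in kidney exchange using the traveling salesman problem. *Proc Natl Acad Sci USA* 112(3):663–668.
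4. Ashlagi I, Gamarnik D, Rees MA, Roth AE (2012) The need for (long) chains in kidney exchange. NBER working paper.
5. Ding Y, Ge D, He S, Ryan CT (2018) A nonasymptotic approach to analyzing kidney exchange graphs. *Oper Res* 66(4):918–935.
6. Dickerson JP, Kazachkov AM, Procaccia AD, Sandholm T (2017) Small representations of big kidney exchange graphs. *Proc 31st AAAI Conf on Artificial Intelligence*.
7. Tian K, Xiao M (2026) A faster deterministic algorithm for kidney exchange via representative set. arXiv:2603.18471.
8. Bellmore M, Malone JC (1971) Pathology of traveling-salesman subtour-elimination algorithms. *Oper Res* 19(2):278–307.
9. Lenstra JK, Rinnooy Kan AHG (1978) On the expected performance of branch-and-bound algorithms. *Oper Res* 26(2):347–349.
10. Frieze A, Sorkin GB (2007) The probabilistic relationship between the assignment and asymmetric traveling salesman problems. *SIAM J Comput* 36(5):1435–1452.
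11. Bell T, Frieze A (2023) Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p. arXiv:2308.02946.
12. Exact asymmetric TSP in polynomial expected time (2026). arXiv:2612.33861.
13. Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J ACM* 51(3):385–463.
14. Beier R, Vöcking B (2004) Random knapsack in expected polynomial time. *J Comput Syst Sci* 69(3):306–329.
15. Moitra A, O'Donnell R (2012) Pareto optimal solutions for smoothed analysts. *SIAM J Comput* 41(5):1266–1284.
16. Seidel R (1991) Small-dimensional linear programming and convex hulls made easy. *Discrete Comput Geom* 6:423–434.
17. Lovász L (1977) Flats in matroids and geometric graphs. *Combinatorial Surveys* (Academic, London), pp 45–86.
18. Frankl P (1982) An extremal problem for two families of sets. *Eur J Combin* 3(2):125–127.
19. Bodlaender HL, Cygan M, Kratsch S, Nederlof J (2015) Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Inf Comput* 243:86–111.
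20. Saidman SL, Roth AE, Sönmez T, Ünver MU, Delmonico FL (2006) Increasing the opportunity of live kidney donation by matching for two- and three-way exchanges. *Transplantation* 81(5):773–782.
21. Frieze AM (1988) An algorithm for finding Hamilton cycles in random directed graphs. *J Algorithms* 9(2):181–204.

# Supporting Information

## Hiding Part of the Pairing

Let $Q$ be a set of $r$ patients, and condition on the values of $\pi$ outside $Q$. Call a donor *free* if it is not paired with a patient outside $Q$. A *completion* is an injection $x$ from $Q$ to the free donors with $(i,x(i))\in A$ for every $i\in Q$. If a valid matching serves all of $Q$, then the restriction $\pi|_Q$ is a completion.

The inequality in Definition 1 remains true, by averaging, when we condition on fewer values of $\pi$. The chain rule therefore gives, for each $x$,

$$\Pr\big[\pi|_Q=x \,\big|\, \pi\text{ outside }Q\big]\le(\lambda/n)^r. \tag{S1}$$

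Let $M$ be a valid matching that serves $Q$. Starting from $i\in Q$, go to the donor who gives to her. If that donor is not free, go to the patient paired with it, and repeat. Let $s_M(i)$ be the first free donor reached. We call this walk the *trace* from $i$.

**Lemma 1.** *Let $M$ be a matching that serves $Q$ and is valid under some completion. Then $M$ is valid under every completion. Its cycles that avoid $Q$, and the map $s_M$, do not depend on the completion. Traces from different patients of $Q$ are disjoint. Under a completion $x$, the cycles of $M$ that meet $Q$ correspond to the cycles of the multigraph with edges*

$$\{i,s_M(i)\}\quad\text{and}\quad\{i,x(i)\},\qquad i\in Q,$$

*where a doubled edge counts as a cycle.*

***Proof:*** The validity conditions involving $Q$ hold for every completion, because all of $Q$ is served. The other conditions, the cycles avoiding $Q$, and the traces involve only the pairing outside $Q$.

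Each donor gives to at most one patient, and each patient has one paired donor. Hence traces cannot merge. A trace could repeat a patient only by returning to its starting patient, whose donor is free. So every trace ends.

Finally, a cycle that meets $Q$ is a sequence of traces joined by the pairs $(i,x(i))$. Contracting each trace to one edge gives the stated correspondence. ∎

## Proof of Theorem 1

We prove slightly more, for use in Theorem 3. Fix $X\subseteq E$, and let $Y_X$ be the number of patients on cycles of $M_X$.

Suppose that all $r$ patients of $Q$ lie on cycles of $M_X$. Then $M_X$ is the best valid matching that avoids $X$ and serves $Q$. By Lemma 1, this matching $M$ is determined by the pairing outside $Q$. All of $Q$ lies on cycles only if $x(Q)=s_M(Q)$, which leaves at most $r!$ completions. Summing **S1** over $Q$ gives

$$\mathbb E\binom{Y_X}{r}\le\binom nr r!\,(\lambda/n)^r\le\lambda^r.$$

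The case $r=1$ with $X=\emptyset$ is the first claim. The binomial theorem gives $\mathbb E(1+\frac1{2\lambda})^{Y_X}\le\sum_r2^{-r}=2$. Since $1+\frac1{2\lambda}\ge e^{1/(3\lambda)}$, Markov's inequality yields

$$\Pr[Y_X\ge b]\le2e^{-b/(3\lambda)}. \tag{S2}$$

Next fix a patient $i$. Let $Y$ be the number of patients preceding her on her chain in $M_\emptyset$, with $Y=0$ if she is not on a chain. Suppose that all of $Q$ precedes $i$. Again the matching is determined by the pairing outside $Q$.

The order in which $Q$ appears on the chain then determines the completion. The last patient of $Q$ is paired with the first free donor behind $i$, the previous one with the first free donor behind that patient, and so on. There are at most $r!$ completions, so $Y$ also satisfies **S2**. Summing over $i$ proves the second claim. ∎

## Proof of Theorem 2

Call $I\subseteq P$ *blocking* if there is a valid matching heavier than $T$ whose forbidden cycles all meet $I$. The empty set is not blocking. Let $S$ be the union of all inclusion-minimal blocking sets.

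Let $M$ be a valid matching heavier than $T$. Suppose that each of its forbidden cycles has a patient outside $S$. Choosing one such patient from each cycle gives a blocking set disjoint from $S$. That set contains a minimal blocking set, which is nonempty and lies in $S$. This is a contradiction, so $M$ has a forbidden cycle inside $S$.

To bound $|S|$, suppose that $I$ is a minimal blocking set. Let $M$ be the best valid matching whose forbidden cycles all meet $I$. By minimality, each $i\in I$ lies on a forbidden cycle of $M$ that contains no other patient of $I$. Otherwise $M$ would show that $I\setminus\{i\}$ is blocking.

In particular, $M$ serves $I$. It is therefore the best valid matching that serves $I$ and has no forbidden cycle avoiding $I$. By Lemma 1 with $Q=I$, this description does not depend on the completion. The cycles just found force $\pi(i)=s_M(i)$ for every $i\in I$.

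Thus, given the pairing outside $I$, at most one completion makes $I$ a minimal blocking set. By **S1**,

$$\Pr[I\text{ is a minimal blocking set}]\le(\lambda/n)^{|I|}. \tag{S3}$$

It follows that

$$\mathbb E|S|\le\sum_{r\ge1}r\binom nr(\lambda/n)^r\le\sum_{r\ge1}\frac{r\lambda^r}{r!}=\lambda e^\lambda.$$

The matching $T$ satisfies every constraint that the recursive algorithm adds. Each solution before the last is therefore heavier than $T$, and causes a new cycle inside $S$ to be excluded. A set of $s$ patients supports at most $s\cdot s!$ cycles, so there are at most $(|S|+1)!$ rounds. Markov's inequality completes the proof. ∎

## Proof of Theorem 3

A feasible matching omits at least one edge of every forbidden cycle. By induction from the leaves, if $X$ is closed, then no feasible matching that avoids $X$ is heavier than the incumbent. A closed root therefore certifies optimality.

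Let $E_S$ be the set of edges from donors in $\pi(S)$ to patients in $S$, so that $|E_S|\le|S|^2$. We claim that the root is closed once the tree has depth $|S|^2$.

First, the tree contains $T$ by then. Suppose that $X\subseteq E_S\setminus T$ and $M_X\ne T$. Then $M_X$ is heavier than $T$. By Theorem 2, it has a forbidden cycle inside $S$, and some edge of this cycle is not in $T$. Adding that edge to $X$ gives a child that is again contained in $E_S\setminus T$. This can happen at most $|E_S|$ times, so $T$ becomes the incumbent.

Second, every node $X\subseteq E_S$ is then closed, by downward induction on $|X|$. Either $M_X$ is no heavier than $T$, or it has a forbidden cycle inside $S$. In the latter case the corresponding children are larger subsets of $E_S$. This proves the claim, and shows that the algorithm always stops.

By Theorem 2, $|S|^2\le h$ with probability at least $1-\delta/2$. A node $X$ has at most $Y_X$ children. There are at most $(N^2+1)^h\le N^{3h}$ sets $X\subseteq E$ of size at most $h$. Put $b=15\lambda h\ln N$. By **S2**, the probability that any of these sets has $Y_X\ge b$ is at most

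$$2N^{3h}N^{-5h}\le\delta/2.$$

Outside these two exceptional events, the algorithm examines at most $1+b+\dots+b^h\le2b^h$ nodes.

For the last assertion, let $\lambda\le\frac13\ln\ln N$ and take $\delta=(\ln N)^{-1/10}$. For large $N$ we have $h\le(\ln N)^{0.9}$ and $\ln b=O(\ln\ln N)$. Hence $2b^h=N^{o(1)}$. ∎

## Proof of Theorem 4

We construct a suitable set of patients by a randomized procedure that knows $T$. We then bound the expected size of this set by showing that the donors of its key members can be reconstructed.

**Few candidates for the optimum.** Given $Q$ and the pairing outside $Q$, let $\mathcal L(Q)$ be the set of matchings $M$ with the following property. Under some completion, $M$ is the best feasible matching and every patient of $Q$ lies on one of its chains.

**Lemma 2.** *If $|Q|=r$, then $|\mathcal L(Q)|\le\binom{2r}{r}\le4^r$.*

***Proof:*** List the members as $T_1,T_2,\dots$ in decreasing order of weight, with corresponding completions $x_1,x_2,\dots$. Let $H_{pq}$ be the multigraph of Lemma 1 for the matching $T_p$ and the completion $x_q$. It has $2r$ edges.

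The graph $H_{pp}$ is a forest, since $Q$ lies on chains. Now let $p<q$. By Lemma 1, $T_p$ is valid under $x_q$, and none of its cycles avoiding $Q$ is forbidden. It is heavier than the optimum $T_q$, so it must have a cycle meeting $Q$. Hence $H_{pq}$ contains a cycle.

Assign a generic vector $g_v\in\mathbb R^{2r}$ to each patient and donor $v$. The differences $g_u-g_v$ along $2r$ edges are linearly independent exactly when those edges form a forest. Define

$$\alpha_p=\bigwedge_{i\in Q}\big(g_i-g_{s_{T_p}(i)}\big),\qquad \beta_q=\bigwedge_{i\in Q}\big(g_i-g_{x_q(i)}\big).$$

Then $\alpha_p\wedge\beta_p\ne0$, and $\alpha_p\wedge\beta_q=0$ for $p<q$. This triangular pattern makes the $\alpha_p$ linearly independent in $\bigwedge^r\mathbb R^{2r}$, which has dimension $\binom{2r}{r}$. ∎

**The patients fixed at the start.** Let $Z$ be the set of patients on cycles of $T$. Let $U$ be the set of patients who lie on some cycle of the pool made up entirely of patients that $T$ leaves unserved. We begin by fixing $Z\cup U$.

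If $i\in U$, adding such a cycle to $T$ gives a heavier valid matching. So $\{i\}$ is a minimal blocking set, and **S3** gives $\mathbb E|U|\le\lambda$.

Next take $Q=\{i\}$. Suppose that two different completions $j$ and $j'$ both put $i$ in $Z$, with optima $T_j$ and $T_{j'}$. Then $s_{T_j}(i)=j$ and $s_{T_{j'}}(i)=j'$. By Lemma 1, each of these matchings is feasible under the other completion, where $i$ lies on a chain. Each is thus at least as heavy as the other, so they are equal. This contradicts $j\ne j'$. By **S1**, $\mathbb E|Z|\le\lambda$.

**Releasing the remaining patients.** Give every patient $i$ an independent uniform time $u_i\in[0,1]$, independent of $\pi$. Call the patients on chains of $T$ *chain patients*. We *release* them in increasing order of time, maintaining the following property:

> (∗) $T$ is the best valid matching that respects the fixed patients and in which every forbidden cycle contains a released patient.

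Property (∗) holds before anyone is released. At the time of a chain patient $i$, if releasing her preserves (∗), we simply release her.

Otherwise we call $i$ *critical*. Her *run* consists of $i$ and her predecessors on her chain in $T$, going back until the next predecessor has a smaller time than $i$ or the chain begins. We fix every patient in the run and then release $i$.

This preserves (∗). In a matching that respects the run, tracing backward from $i$ leads to an NDD or to a patient already released. Thus every cycle through $i$ already contained a released patient. The same holds for every other patient in the run, so none of them is critical later. Consequently, a run contains no critical patient other than its own.

At the end, consider a cycle of any valid matching that respects the fixed patients. If it meets $Z$, it is a cycle of $T$ and is not forbidden. It cannot consist of patients unserved by $T$, because those patients would be in $U$. Every forbidden cycle therefore contains a chain patient, and all chain patients have been released. By (∗), $T$ is the best valid matching that respects the fixed patients.

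It remains to bound the total length of the runs.

**Lemma 3.** *Fix the times, a number $a\in(0,1]$, a set $Q$, the pairing outside $Q$, and a matching $T\in\mathcal L(Q)$. At most one completion has optimum $T$ and makes $Q$ the set of critical patients with time at most $a$.*

***Proof:*** Consider such a completion. All of $Q$ consists of chain patients. Hence $Z$, $U$, and the set of chain patients are determined by $T$ and the pairing outside $Q$.

The run of each $i\in Q$ is also determined. Follow the trace from $i$ in $T$, stopping before the first patient with a smaller time or at the first free donor. A free donor does end the run, because it is either an NDD or paired with another critical patient. Thus, at each time up to $a$, we know the fixed patients and the released patients without knowing the completion.

We now reconstruct the completion in decreasing order of time. Let $i\in Q$, and suppose that the donors of the later members of $Q$ are known. Let $Q'$ consist of $i$ and the earlier members of $Q$. The pairing outside $Q'$ is then known.

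Let $R$ be the set of patients released before $i$. Let $M$ be the best valid matching that respects the patients fixed before time $u_i$ and whose forbidden cycles all meet $R\cup\{i\}$. Since $i$ is critical, $M$ is heavier than $T$. By (∗), it has a forbidden cycle that contains $i$ and avoids $R$.

In particular, $M$ serves $i$. It also serves the earlier members of $Q$, which have been fixed. So $M$ is the best valid matching that serves $Q'$, respects the patients fixed before time $u_i$, and has no forbidden cycle avoiding $R\cup\{i\}$.

Since $Q'\subseteq R\cup\{i\}$, Lemma 1 applied to $Q'$ shows that this description of $M$ does not depend on the unknown donors. The cycle through $i$ contains no other member of $Q'$. Therefore $\pi(i)=s_M(i)$, where the trace is taken with respect to $Q'$. This determines $\pi(i)$ and completes the induction. ∎

**Runs with times in $(a/2,a]$.** Let $0<a\le1$. Let $W$ be the total length of the runs of critical patients whose times lie in $(a/2,a]$.

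Fix a set $Q$ of size $r$, the pairing outside $Q$, and a matching $T\in\mathcal L(Q)$. For $i\in Q$, let $G_i$ be one plus the number of consecutive predecessors on the trace from $i$ whose times exceed $a/2$. If $Q$ is the set of critical patients with time at most $a$ and the optimum is $T$, then $W\le\sum_{i\in Q}G_i$.

The list $\mathcal L(Q)$ does not depend on the times. The traces are disjoint, and their predecessors lie outside $Q$. Hence the $G_i$ are independent of each other and of the times of $Q$. Each is stochastically at most a geometric variable on $\{1,2,\dots\}$ with parameter $p=a/2\le1/2$. Therefore

$$\mathbb E\,e^{aG_i/4}\le\frac{pe^{p/2}}{1-(1-p)e^{p/2}}\le\frac{pe^{p/2}}{1-e^{-p/2}}\le3.$$

We sum over all possibilities for $Q$ and $T$. There are $\binom nr$ sets $Q$, and at most $4^r$ matchings $T$ by Lemma 2. The times of $Q$ are all at most $a$ with probability $a^r$. For each choice of times, Lemma 3 leaves one completion, whose probability is bounded by **S1**. Thus

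$$\mathbb E\,e^{aW/4}\le\sum_{r\ge0}\binom nr4^r(3a)^r(\lambda/n)^r\le e^{12\lambda a}.$$

Jensen's inequality gives $\mathbb EW\le48\lambda$.

**The earliest runs.** Choose $a=2^{-J}$ with $1/(8\lambda)<a\le1/(4\lambda)$, and consider the critical patients with time at most $a$. By the same count, their expected number is at most

$$\sum_{r\ge1}r\frac{(4\lambda a)^r}{r!}\le e.$$

To count the other patients in their runs, let $Q$ be the set of these critical patients, with $|Q|=r$, and let $v\notin Q$ belong to one of their runs. Hide the donors of $Q\cup\{v\}$. All these patients are chain patients, so Lemma 2 leaves at most $4^{r+1}$ possibilities for $T$.

If $v$ is in the run of $i\in Q$, then $\pi(v)=s_T(i)$, with the trace taken with respect to $Q\cup\{v\}$. This gives at most $r$ possibilities for $\pi(v)$. For each of them, Lemma 3 leaves at most one completion on $Q$. The expected number of such patients $v$ is therefore at most

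$$\sum_{r\ge1}n\binom nr a^r\,r\,4^{r+1}(\lambda/n)^{r+1}\le4\lambda\sum_{r\ge1}r\frac{(4\lambda a)^r}{r!}\le4e\lambda.$$

The remaining times are covered by $J<\log_2(8\lambda)$ dyadic intervals. Adding all contributions gives

$$\mathbb E|F|\le2\lambda+e+4e\lambda+48\lambda\log_2(8\lambda)\le54\lambda\log_2(8\lambda).$$

There are $N^{O(L)}$ ways to prescribe outcomes for at most $L$ patients, which gives the stated algorithm. ∎

## Proof of Theorem 5

**Part (a).** Admit all pairs, and choose $m$ special donors. Join each special donor to each patient independently with probability $p=(\ln m)^2/m$. The other donors have no edges.

The probability that some special donor is an NDD is at most $md/(n+d)\le1/4$. Suppose that none is. Then there are no chains, and all cycles lie among the $m$ pairs with special donors. These pairs form a random digraph with edge probability $p$. With probability $1-o(1)$ as $m\to\infty$, it has three properties.

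1. *At most $m/4$ vertices lie on cycles of length at most $k$.* The expected number of such vertices is $O((\ln m)^{2k})$.
2. *It has at least $2^{m-1}$ Hamilton cycles.* A random digraph with edge probability at least $2\ln m/m$ is Hamiltonian with probability $1-o(1)$ (21). Deleting each edge with probability $1/2$ therefore leaves a Hamiltonian digraph with probability $1-o(1)$. A digraph with fewer than $2^{m-1}$ Hamilton cycles stays Hamiltonian with probability less than $1/2$, so such digraphs occur with probability $o(1)$.
3. *Every set of $s=\lceil m/4\rceil$ vertices contains a cycle.* An acyclic set can be ordered so that it has no backward edges. The probability that one exists is at most $m^s(1-p)^{s(s-1)/2}=o(1)$.

By the first property, $T$ has at most $m/4$ transplants. A Hamilton cycle is a valid matching with $m$ transplants, which proves the gap.

A Hamilton cycle violates no cycle constraint except its own, and each round adds at most one such constraint. The second property therefore gives the bound on the number of rounds.

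If fewer than $m/2$ patients are fixed, at least $m/4$ of the special pairs are neither fixed nor served by $T$. By the third property they contain a cycle, which can be added to $T$. Hence $|F|\ge m/2$.

All three conclusions hold with probability at least $3/4-o(1)$ over the graph and the pairing. Averaging gives a fixed graph for which they hold with probability at least $1/2$.

**Part (b).** It is NP-complete to decide whether the vertices of a loopless digraph $H$ can be covered by disjoint cycles of length at most three (1). Let $H$ have $m$ vertices, and put $g=\lceil(10m^2)^{1/\varepsilon}\rceil$.

For each vertex $v$ of $H$, create a class with $10mg$ patients and $10mg+g$ donors, one of whom is special. For every arc $(v,v')$, join the special donor of class $v$ to all patients of class $v'$. Add no other edges, admit all pairs, and pair uniformly within each class.

The instance has polynomial size, with $n=10m^2g$. Its pairing is $n^\varepsilon$-spread, because

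$$n/(g+1)\le10m^2\le n^\varepsilon.$$

Each special donor is an NDD with probability at most $1/(10m)$. With probability at least $9/10$ none is, and then the feasible matchings correspond exactly to packings of cycles of length at most three in $H$.

Run the assumed algorithm, and accept if its output gives such a packing that covers $H$. We never accept when no cover exists. When one exists, we accept with probability at least $2/3-1/10>1/2$. The pairing can be sampled with negligible error in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. ∎
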